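# Calling a Parliamentary Majority from Partial Counts with Nearly the Fewest Possible Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forecast that matters most in a parliamentary election is whether an alliance has won a majority of the seats. It is usually made by calling the constituencies one at a time. We ask how many ballots the majority call itself requires, when the forecaster chooses where to count next and a false call must have probability at most $\delta$ whatever the margins are. For every configuration of margins, we give an explicit quantity that determines this number, at any fixed $\delta$, up to logarithmic factors. A single procedure attains it without prior information. When the margins of the $n$ seats are evenly spread near zero and the tipping-point seat has margin of order $\varepsilon$, we determine the number up to a constant factor. It is
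$$\frac{\log(1/\delta)}{\varepsilon^2}\,\log^2\Big(2+\min\Big\{\frac{n\varepsilon}{\log(1/\delta)},\frac1\varepsilon\Big\}\Big).$$
Calling the whole house thus costs as much as calling that one seat, times a squared logarithm which no procedure can avoid. Calling seat by seat and counting all seats in parallel can both be polynomially more expensive.

*Keywords: Election calling, Instance optimality, Multilevel estimation, Sequential design, Forecasting from partial information.*

## 1 Introduction

Election results arrive in pieces, and forecasters try to announce the winner early without being wrong. For one two-way contest the cost of doing so is classical. A margin $\varepsilon$ requires on the order of $\varepsilon^{-2}\log(1/\delta)$ randomly chosen ballots.

A parliament is different. Its outcome depends on the number of seats won, and one may be sure of that number without being sure of any particular close seat. In this paper we find how much can be gained from this fact.

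### 1.1 Motivating example

Deb, Roy and Das (2021) study the 2020 election to the 243-seat assembly of Bihar. Their aim is to tell which alliance will hold a majority. They approach it by calling each constituency once a Bayesian model gives the leader a winning probability of 99.5%, subject to two further safeguards. This gives 227 correct calls and 14 wrong ones, with 58.3% of the votes counted on average. Close seats take longest and account for nearly all the errors.

Their tables also show that 23, 52, 86 and 160 seats had final margins below 2000, 5000, 10000 and 20000 votes respectively. The number of seats with margin below $x$ is thus roughly proportional to $x$. There are close seats at every scale, and it is not clear how effort should be divided among the scales. This linear pattern turns out to be a critical case, in which many scales are equally important.

### 1.2 Related literature and our contribution

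Mohanty et al. (2019) and Freestone, Leung and Vukcevic (2026) develop risk-limiting audits for a parliamentary majority, the latter with adaptive sampling across seats. Dey, Kar and Sanyal (2022) and De, Kar and Sanyal (2026) bound the sample size for district-based elections in terms of the overall margin of victory. Jacka, Warren and Windridge (2011) and Hellerstein, Liu and Schewior (2024) study the order of inspection when the laws of the components are known and the outcome must be found with certainty.

In the bandit literature, Garivier and Kaufmann (2016) and Juneja and Krishnasamy (2019) obtain optimal sample sizes as $\delta\to0$ with the instance fixed. That limit hides the cost of finding out which seats are close. Feige et al. (1994) and Lee and Valiant (2021) treat majority and counting problems with a common known gap. Wang et al. (2022) estimate the median of infinitely many arms under smoothness conditions.

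We characterize the sample size for every finite house, with no gap, smoothness or prior assumption (Theorem 1). For evenly spread margins we remove all logarithmic slack, jointly in $n$, $\varepsilon$ and $\delta$ (Theorem 2). To our knowledge both results are new.

Several of our tools are borrowed. The estimator is a multilevel one in the sense of Giles (2008). The closest precursor is Giles and Haji-Ali (2019), who estimate the probability that a conditional mean is positive to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$, under a density condition. We know of no earlier lower bound showing that such a squared logarithm is needed. The calling rule uses a betting inequality, as in Waudby-Smith and Ramdas (2024). The lower bounds use change of measure (Kaufmann, Cappé and Garivier, 2016), together with the relabelling and swapping ideas of Chen, Li and Qiao (2017) and Simchowitz, Jamieson and Recht (2017). The main new ingredient is Lemma 4, which limits what adaptive sampling can learn about the *number* of won seats at several scales at once.

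### 1.3 Organization

Section 2 presents the model, the main results and the procedure. Section 3 applies the results to typical elections, and Section 4 concludes. The longer proofs are in Section 5.

## 2 Methods

### 2.1 Preliminaries

There are $n$ seats, and an alliance needs $k$ of them, where $1\le k\le n$. A *house* is a vector $\theta\in[-1,1]^n$ of margins. Seat $i$ is *won* if $\theta_i>0$ and *lost* otherwise. Ballots from seat $i$ take the values $\pm1$ with mean $\theta_i$, and all ballots are independent.

A *procedure* draws ballots one at a time, choosing each seat from the past data and its own randomness. At any time it may *call*, that is, announce that at least $k$ seats are won. It is *$\delta$-safe* if it calls with probability at most $\delta$ on every house with fewer than $k$ won seats. Calls for the rival alliance are obtained by reversing signs. Throughout, $0<\delta\le1/8$ and $L=\log(1/\delta)$.

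Seat $i$ has *level* $\ell_i=l$ if $2^{-l-1}<|\theta_i|\le2^{-l}$, and $\ell_i=\infty$ if $\theta_i=0$. Let $p_l$ and $q_l$ count the won and lost seats of level $l$. These counts form the *profile* of the house. Put $M_j=\#\{i:\ell_i\ge j\}$.

For a house with at least $k$ won seats, let $T^*(\theta,\delta)$ be the least integer $T$ with the following property: some $\delta$-safe procedure calls within $T$ ballots, with probability at least $3/4$, on every house with the profile of $\theta$. This is a strong benchmark, since the procedure may be designed for the profile. By Markov's inequality, every $\delta$-safe procedure has expected sample size at least of order $T^*$ on some house with that profile.

We write $a\lesssim b$ if $a\le Ab$ for an absolute constant $A$, and $a\asymp b$ if this holds both ways. The constants $A$ and $c$ may change from line to line. Under Assumption 1 below they may depend on $\Lambda$.

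### 2.2 Model framework and main results

For $0\le j\le J$, define
$$C_j=\sum_{i=1}^n4^{\min(\ell_i,j)},\qquad d_J=\sum_{l\le J}p_l-k+1,\qquad v_{j,J}=\min\Big\{\sum_{l=j}^Jp_l,\ M_j-\sum_{l=j}^Jp_l\Big\},$$
and
$$K_J=\frac{C_J}{d_J}+\max_{0\le j\le J}C_j\min\Big\{1,\frac{v_{j,J}}{d_J^2}\Big\},\qquad K=K(\theta)=\min_{J:\,d_J\ge1}K_J. \tag{2.1}$$

The minimum is attained, since $K_J$ is eventually nondecreasing. Also $K\ge1$.

Here $C_j$ is the cost of examining the whole house to resolution $2^{-j}$, leaving each seat once its sign is clear. Choosing $J$ amounts to conceding all won seats of higher level, which leaves a surplus $d_J$. A fraction $1/d_J$ of the house must then be examined closely to confirm the surplus. At level $j$, a fraction $v_{j,J}/d_J^2$ is needed to bring the noise from close seats *on both sides* below it.

**Theorem 1.** *The following hold for every $n$, $k$ and $\delta$.*

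*(a) For every house with at least $k$ won seats, $T^*(\theta,\delta)\gtrsim K/\log^3(2K)$.*

*(b) There is one $\delta$-safe procedure, depending only on $n,k,\delta$, whose expected number of ballots before calling is $\lesssim KL\log^6(KL)$ on every such house.*

At a fixed confidence level, this one procedure therefore matches every safe procedure on every profile, up to logarithms of $K$. There is no separate factor of $\log n$.

For the second result, let $J$ be the least index with $d_J\ge1$, and put $\varepsilon=2^{-J}$. The $k$th largest margin, that of the *tipping-point seat*, lies in $(\varepsilon/2,\varepsilon]$.

**Assumption 1.** *For some $\Lambda\ge2$:*

1. *$M_j\le\Lambda n2^{-j}$ for $0\le j\le J$;*
2. *$d_{J+1}\ge n\varepsilon/\Lambda$;*
3. *$p_j,q_j\ge n2^{-j}/\Lambda$ whenever $\Lambda\varepsilon\le2^{-j}\le1/\Lambda$.*

This formalizes the linear pattern of Section 1.1. For example, it holds when the margins are equally spaced quantiles of a bounded density that is bounded away from zero near the origin, provided $\varepsilon$ is small and $n\varepsilon$ exceeds a constant.

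**Theorem 2.** *Under Assumption 1,*
$$T^*(\theta,\delta)\asymp\frac{L}{\varepsilon^2}\log^2(2+\Gamma),\qquad \Gamma=\min\Big\{\frac{n\varepsilon}{L},\frac1\varepsilon\Big\}.$$
*The upper bound is attained by a procedure depending only on $n,k,\delta,\varepsilon,\Lambda$. It is $\delta$-safe whether or not the assumption holds.*

**Remark 1.** The upper bounds use the ballots only through Hoeffding's inequality. They therefore hold for any independent observations in $[-1,1]$ with mean $\theta_i$. This includes differences of round-wise vote shares with randomly perturbed cell probabilities, as in Deb, Roy and Das (2021), if cost is measured in rounds.

### 2.3 Estimation

Fix $\beta\in(0,1/8]$. A *probe of depth $j$* of a seat runs through stages $l=0,\dots,j$. Put $e_{jl}=\beta4^{l-j}$. Stage $l$ draws $\lceil128\cdot4^l\log(2/e_{jl})\rceil$ fresh ballots. If their mean exceeds $2^{-l-2}$ in absolute value, the probe stops and reports its sign. A probe that never stops is *undecided*. A probe of depth $-1$ is undecided and costs nothing.

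The *penalty* $\rho_{ij}$ of a depth-$j$ probe of seat $i$ is the sum of $e_{jl}$ over the stages performed. Thus $0\le\rho_{ij}\le1/6$. Stage $l$ is *accurate* if its mean is within $2^{-l-3}$ of $\theta_i$. A probe is accurate if all the stages it performs are.

**Lemma 1.** *Consider a depth-$j$ probe of seat $i$, with $j\ge0$.*

*(a) If it is accurate, any sign it reports is the sign of $\theta_i$. Moreover, it reports a sign if $\ell_i\le j$, and is undecided if $\ell_i\ge j+3$.*

*(b) $\mathbb P(\text{inaccurate})\le\mathbb E\rho_{ij}\le3\beta\,4^{-(j-\ell_i)^+}$.*

*(c) Its expected number of ballots is $\lesssim4^{\min(\ell_i,j)}\{\log(1/\beta)+(j-\ell_i)^+\}$.*

**Proof.** An accurate stage $l$ stops only if $|\theta_i|>2^{-l-3}$, and then with the right sign. It does stop if $|\theta_i|>2^{-l-1}$. This gives (a).

By Hoeffding's inequality, stage $l$ is inaccurate with conditional probability at most $e_{jl}\le1/8$. Hence
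$$\mathbb P(\text{inaccurate})\le\sum_le_{jl}\,\mathbb P(\text{stage }l\text{ is reached})=\mathbb E\rho_{ij}.$$
Stage $l$ is reached with probability at most $8^{-(l-\ell_i)^+}$, since every earlier stage from $\ell_i$ onward must be inaccurate. Summing over $l$ gives (b) and (c). ∎

### 2.4 Calling the majority

A *design* consists of:

- the parameter $\beta$ and depths $-1\le j_0<H$;
- defaults $b_{j_0},\dots,b_H\in\{0,1\}$, with $b_H=0$;
- numbers $\lambda\ge2$ and $\kappa>0$;
- sample sizes $N_j$, for $j_0<j\le H$, such that $\eta_j=\kappa n/N_j\le1/4$.

The *score* of a depth-$j$ probe is 1 if it reports $+$, 0 if it reports $-$, and $b_j$ if it is undecided. At depth $H$ we subtract the penalty from the score.

First probe every seat at depth $j_0$, obtaining scores $y_i$. Then, for each $j_0<j\le H$ and $t\le N_j$, choose a seat $i$ uniformly at random. Let $Z_{jt}$ be the score of a fresh depth-$j$ probe of it, minus that of an independent depth-$(j-1)$ probe. For $j=j_0+1$, subtract $y_i$ instead. The design calls if
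$$S:=\sum_iy_i+\sum_j\frac n{N_j}\sum_t\big(Z_{jt}-\eta_jZ_{jt}^2\big)\ \ge\ k-1+\frac\lambda\kappa. \tag{2.2}$$

Put $V_j=n\,\mathbb EZ_{j1}^2$. Let $W_j$ be the expected cost of probing all seats at depth $j$. The expected cost of the design is at most
$$W_{j_0}+\sum_jN_j(W_j+W_{j-1})/n. \tag{2.3}$$

**Proposition 1.** *(a) Every design is $e^{-\lambda}$-safe.*

*(b) Suppose $0<D\le d_H-2\sum_i\mathbb E\rho_{iH}$, $\kappa=4\lambda/D$, and*
$$N_j\ge\frac{n\lambda}{D}\Big(16+\frac{500(H-j_0)V_j}{D}\Big)\quad\text{for all }j. \tag{2.4}$$
*Then the design calls with probability at least $0.95$.*

The procedure of Theorem 1(b) tests many designs on shared data. It runs in independent epochs $r=3,4,\dots$, with
$$\beta=2^{-r},\qquad\lambda_r=L+r\log2+(r+4)\log(2r+2).$$

For each $0\le j\le r$, epoch $r$ starts two tasks. One probes all seats in turn at depth $j$. The other generates independent triples, each consisting of a uniform seat and probes of it at depths $j$ and $j-1$. Each task is cut off after $2^r$ ballots.

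The epoch considers all designs with $H\le r$, $\lambda=\lambda_r$, $N_j\in\{1,2,4,\dots,2^r\}$, and $\kappa=4\lambda_r/D$ for some $D\in\{n,n/2,\dots,n2^{-r}\}$. It calls if one of them has complete data and satisfies (2.2).

## 3 Application to typical elections

Suppose first that all margins have size about $x$, that a constant fraction of the seats lies on each side, and that the surplus is $d$. Then (2.1) gives
$$K\asymp x^{-2}\min\{n,\ n^2/d^2\}.$$
Now keep the won seats and turn every lost seat into a landslide. Then
$$K\asymp\min\{n,\ n^2/d^2\}+x^{-2}n/d.$$
The cost can fall polynomially, although neither the tipping-point margin nor the number of votes needed to overturn the result has changed. Those two quantities alone therefore cannot describe the problem.

Under Assumption 1, taking depth $J+1$ in (2.1) gives $K\lesssim\varepsilon^{-2}$. So Theorem 2 shows that $T^*$ can exceed $K$ by a factor of order $\log^2K$. Some logarithmic factor in Theorem 1(b) is necessary.

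We next compare Theorem 2 with the two usual practices.

**Proposition 2.** *Let Assumption 1 hold with $\varepsilon\le1/(2\Lambda^2)$. Consider procedures that finish on $\theta$ within $T$ ballots with probability at least $3/4$.*

*(a) If the procedure is $\delta$-safe and counts in complete rounds of one ballot per seat, then $T\gtrsim L/\varepsilon^3$.*

*(b) Suppose the procedure finishes by naming $k$ seats, and on every house names a lost seat with probability at most $\delta$. If $\delta\le\delta_0(\Lambda)$, then $T\gtrsim nL/\varepsilon$.*

Up to the squared logarithm, the optimal procedure saves a factor $1/\varepsilon$ over parallel counting. It saves a factor $n\varepsilon$, the order of the seat surplus, over calling seat by seat.

## 4 Conclusions

At any fixed confidence level, the number of ballots needed to call a majority is given by (2.1) up to logarithmic factors. For evenly spread margins it is known up to a constant. In that case one should give roughly equal effort to each scale of closeness, over a range that starts at the tipping-point margin.

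The results have limits. They assume random ballots within each seat and control over where to count. They therefore apply most directly to quick counts and audits, and serve as a benchmark for election-night counts. The constants are not optimized, and we claim no numerical saving for a house as small as Bihar's. For arbitrary profiles, the exact logarithmic factors and the joint dependence on $\delta$ remain open. So does the case of unequal seat weights, as in the US Electoral College.

## 5 Proofs

### 5.1 Upper bounds

**Proof of Proposition 1.** Let $Y_i$ be a depth-$H$ score of seat $i$, including the penalty. A lost seat is reported as $+$ only by an inaccurate probe. Lemma 1 therefore gives
$$\mathbf 1\{\theta_i>0,\ \ell_i\le H\}-2\mathbb E\rho_{iH}\le\mathbb EY_i\le\mathbf 1\{\theta_i>0\}. \tag{5.1}$$
Given $y=(y_i)$, the $Z_{jt}$ are independent, and their means telescope:
$$\sum_iy_i+n\sum_j\mathbb E(Z_{j1}\mid y)=\sum_i\mathbb EY_i. \tag{5.2}$$

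(a) We have $\eta_jZ_{jt}\ge-7/24$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Hence
$$\mathbb E(e^{\kappa S}\mid y)\le e^{\kappa\sum_iy_i}\prod_j\{1+\eta_j\mathbb E(Z_{j1}\mid y)\}^{N_j}\le e^{\kappa\sum_i\mathbb EY_i}.$$
If fewer than $k$ seats are won, this is at most $e^{\kappa(k-1)}$ by (5.1). Markov's inequality gives the claim.

(b) By (2.4), $\eta_j\le1/4$ and $\Omega:=\sum_jnV_j/N_j\le D^2/(500\lambda)$. Write $S=S_1-S_2$, where $S_2$ collects the squared terms.

By (5.1) and (5.2), the conditional mean of $S_1$ does not depend on $y$ and is at least $k-1+D$. Thus $\operatorname{Var}S_1\le\Omega$. Also $\mathbb ES_2=\kappa\Omega$. The threshold in (2.2) is $k-1+D/4$, so the design fails to call with probability at most
$$\mathbb P(S_1<\mathbb ES_1-D/4)+\mathbb P(S_2>D/2)\le\frac{16\Omega}{D^2}+\frac{2\kappa\Omega}{D}<0.05.\qquad∎$$

**Proof of Theorem 1(b).** Epoch $r$ considers at most $(2r+2)^{r+4}$ designs. By Proposition 1(a), it makes a false call with probability at most $2^{-r}\delta$. The procedure is therefore $\delta$-safe. It remains to exhibit a good design in every late epoch.

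*Choice of depth.* For $j\le J\le J'$ we have $|v_{j,J'}-v_{j,J}|\le d_{J'}-d_J$. For $J<j\le J'$ we have $v_{j,J'}\le d_{J'}-d_J$. Let $J_*$ attain the minimum in (2.1), and put $d_*=d_{J_*}$. These bounds and $C_{j+1}\le4C_j$ give
$$K_{J_*+3}\le K_{J_*}-\frac{C_{J_*}}{d_*}+\frac{128\,C_{J_*}}{d_{J_*+3}}.$$
Hence $d_{J_*+3}\le128d_*$.

Let $J$ be the least index with $d_J\ge d_*/2$, and put $d=d_J$. The same bounds give $K_J\le4K$. At least $d_*/2$ won seats have level $J$ or higher, so $4^Jd_*/2\le C_{J_*}\le Kd_*$. Altogether,
$$K_J\le4K,\qquad d_{J+3}\le256d,\qquad4^J\le2K,\qquad n/d\le4K. \tag{5.3}$$

*Choice of defaults.* Take $H=J+1$. Put $P_j=\sum_{l=j}^Jp_l$, which is zero for $j>J$. Put $Q_j=M_j-P_j$ and $v_j=\min(P_j,Q_j)$. Both $P_j$ and $Q_j$ are nonincreasing. Set $b_j=1$ exactly when $P_{j+1}>Q_{j+1}$, so that $b_H=0$.

Suppose $2^r\ge48K$. By Lemma 1(b) and (5.3), $\sum_i\mathbb E\rho_{ij}\le3\beta n\le d/4$ at every depth. We claim that
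$$V_j\lesssim v_j+d. \tag{5.4}$$

Penalties and inaccurate probes contribute $O(d)$ to $V_j$. So it suffices to count the seats at which accurate probes of depths $j-1$ and $j$ can give different unpenalized scores. These seats have level at least $j$. There are four cases.

- *$b_{j-1}=b_j=0$.* Here $v_j=P_j$. One probe must report $+$, so the seat is won and has level at most $j+2\le J+3$. The count is at most $P_j+256d$.
- *$b_{j-1}=b_j=1$.* Here $v_j=Q_j$. One probe must report $-$, so the count is at most $Q_j$.
- *$b_{j-1}=0$, $b_j=1$.* Here $v_j=P_j$. A lost seat of level $j$ scores 0 both times. The count is at most $P_j+Q_{j+1}\le2P_j$.
- *$b_{j-1}=1$, $b_j=0$.* Here $v_j=Q_j$. A won seat of level $j$ scores 1 both times. The count is at most $Q_j+P_{j+1}\le2Q_j$.

This proves (5.4).

*Cost.* Let $j_0$ be the largest $j\in[0,J]$ with $v_j\ge d^2$, or $-1$ if there is none. By (5.3), $C_{j_0}\le4K$ if $j_0\ge0$, and
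$$C_j(v_j+d)/d^2\lesssim K\qquad(j_0<j\le H).$$
Choose $D\in(d/4,d/2]$ from the grid of epoch $r$. Let $N_j$ be the least power of two satisfying (2.4). Since $H\le r$,
$$N_j\lesssim n\lambda_rr(v_j+d)/d^2\lesssim\lambda_rrK.$$
Lemma 1(c) gives $W_j\lesssim rC_j$. The expected cost (2.3) is therefore $\lesssim K\lambda_rr^3\lesssim KLr^5$.

Let $r_0$ be the least $r\ge8$ with $2^r\ge AKLr^5$, for a large constant $A$. In every epoch $r\ge r_0$, the design above is among those considered. By Markov's inequality its data are complete with probability at least $0.95$. By Proposition 1(b), the epoch then calls with probability at least $0.9$.

Epoch $r$ uses at most $2(r+1)2^r$ ballots. The expected total is thus $\lesssim r_02^{r_0}\lesssim KL\log^6(KL)$. ∎

**Proof of the upper bound in Theorem 2.** Take $H=J+1$, all $b_j=0$, $\beta=1/(24\Lambda^2)$ and $\lambda=L$. For $j\le H$ we have $M_j\le2\Lambda n2^{-j}$. Lemma 1 gives
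$$\sum_i\mathbb E\rho_{ij}\le3\beta\sum_{l\le j}M_l4^{l-j}\le12\beta\Lambda n2^{-j},\qquad W_j\lesssim\sum_{l\le j}M_l4^l(1+j-l)\lesssim n2^j.$$
By the first bound and Assumption 1(2), we may take $D=n\varepsilon/(2\Lambda)$ in Proposition 1(b). Accurate probes of depths $j-1$ and $j$ agree on seats of level below $j$, so $V_j\lesssim n2^{-j}$.

Write $m=H-j_0$. Then (2.4) is satisfied with $N_j\asymp Lm2^{-j}/\varepsilon^2$, and the expected cost (2.3) is
$$\lesssim W_{j_0}+Lm^2/\varepsilon^2.$$

If $\Gamma=1/\varepsilon$, take $j_0=-1$, so that $W_{j_0}=0$. Otherwise take $m=\lceil\log_2(2+\Gamma)\rceil\le J+2$, so that $W_{j_0}\lesssim n/(\varepsilon\Gamma)=L/\varepsilon^2$. In both cases $m\lesssim\log(2+\Gamma)$.

Abandon the count at five times the bound on its expected cost. The probability of a call is then at least $0.95-0.2=3/4$. The argument used only the profile. ∎

### 5.2 Three lemmas for the lower bounds

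We use two standard facts. Between ballots with means $a$ and $b$, where $|b|\le3/4$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is $(a-b)^2/(1-b^2)\le3(a-b)^2$. Let $T_i$ be the number of ballots drawn from seat $i$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le3\sum_i(\theta_i-\theta_i')^2\,\mathbb E_\theta T_i, \tag{5.5}$$
provided the changed margins $\theta_i'$ lie in $[-3/4,3/4]$. Next, if an event has probability at least $1/2$ under $\mathbb P$ and at most $\delta$ under $\mathbb Q$, then
$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\tfrac12\log\frac1{4\delta}\ge L/6. \tag{5.6}$$

Fix a procedure attaining $T=T^*(\theta,\delta)$. Stop it after $T$ ballots, and precede it by a uniformly random relabelling of the seats. It is then symmetric in the seats and still $\delta$-safe. Let $\varphi(\cdot)$ be its probability of calling.

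The *representative* house $\theta^0$ has margins $\frac34\operatorname{sign}(\theta_i)2^{-\ell_i}$. It has the same profile as $\theta$, so $\varphi(\theta^0)\ge3/4$.

In the three lemmas, $\vartheta$ is any house with margins in $[-3/4,3/4]$. Levels and $C_j$ refer to $\vartheta$. The first lemma says that a procedure cannot concentrate on close seats without paying to find them.

**Lemma 2.** *If seat $u$ has level at least $j$, then $\mathbb E_\vartheta\min(1,4^{-j}T_u)\lesssim T/C_j$.*

**Proof.** Fix a seat $i$ and put $x=2^{-\min(\ell_i,j)}$. Then $|\vartheta_u|,|\vartheta_i|\le x$. It suffices to show that
$$\mathbb E\min(1,x^2T_u)\lesssim x^2\,\mathbb ET_i. \tag{5.7}$$
Indeed, since $x\ge2^{-j}$, we can then multiply by $x^{-2}$ and sum over $i$. The case $i=u$ is trivial.

Let $t=\lceil1/(192x^2)\rceil$. Halt at the $t$th request for a ballot from $\{u,i\}$, before that ballot is seen. Let $R_u,R_i$ be the numbers of requests made in the halted experiment. Put $a=\mathbb ER_u/t$ and $b=\mathbb ER_i/t$.

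Let $\mathbb P$ and $\mathbb Q$ be the laws of the halted experiment under $\vartheta$ and under $\vartheta$ with these two margins swapped. If $t=1$, they coincide. Otherwise $12x^2\le1/(8t)$, and (5.5) gives $\mathrm{KL}(\mathbb P,\mathbb Q)\le(a+b)/8$.

For any variable $g\in[0,1]$,
$$\big(\sqrt{\mathbb E_{\mathbb P}g}-\sqrt{\mathbb E_{\mathbb Q}g}\big)^2\le\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\le\mathrm{KL}(\mathbb P,\mathbb Q).$$
Take $g=R_u/t$. By symmetry $\mathbb E_{\mathbb Q}g=b$. Hence $(\sqrt a-\sqrt b)^2\le(a+b)/8$, which implies $a\le5b$.

Finally, $\min(1,T_u/t)\le(R_u+R_i)/t$ and $R_i\le T_i$. So $\mathbb E\min(1,T_u/t)\le6\,\mathbb ET_i/t$. Since $t\asymp x^{-2}$, this proves (5.7). ∎

**Lemma 3.** *If $\vartheta'$ is obtained by setting to zero $a$ margins of level at least $j$, then*
$$\varphi(\vartheta')\ge\varphi(\vartheta)-A\sqrt{aT/C_j}.$$

**Proof.** Let $s$ be the sum of $\mathbb E_\vartheta\min(1,4^{-j}T_u)$ over the changed seats. By Lemma 2, $s\lesssim aT/C_j$. We may assume $s\le1$.

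Halt once $4^j$ ballots have been drawn from these seats. Under $\vartheta$ this has probability at most $s$. By (5.5), the divergence between the two halted experiments is at most $3s$. Pinsker's inequality gives $\varphi(\vartheta')\ge\varphi(\vartheta)-s-\sqrt{3s/2}$. ∎

The next lemma hides the changed seats among seats that were already lost. The information about them is then quadratic, rather than linear, in the fraction changed.

**Lemma 4.** *Consider disjoint groups of seats, indexed by $g$. Group $g$ consists of $w_g$ seats with a common margin $\alpha_g>0$ and $w_g$ seats with a common margin $\alpha_g'\le0$. Suppose $|\alpha_g|,|\alpha_g'|\le x_g\le1$, and put*
$$I_g=\sum_{u\text{ in group }g}\mathbb E_\vartheta\min(1,x_g^2T_u).$$
*Let $1\le a_g\le w_g/4$ be integers. Suppose that changing $a_g$ margins from $\alpha_g$ to $\alpha_g'$ in every group leaves fewer than $k$ won seats. If $\varphi(\vartheta)\ge0.6$, then*
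$$\sum_g\frac{I_g}{w_g}\gtrsim1\qquad\text{or}\qquad\sum_g\frac{a_g^2}{w_g^2}I_g\gtrsim L.$$

**Proof.** Under $\mathbb P$, assign the margins within each group uniformly at random, with $w_g$ copies of $\alpha_g$. Under $\mathbb Q$, do the same with $w_g-a_g$ copies. By symmetry, the call probability and each $I_g$ are the same under $\mathbb P$ as under $\vartheta$. Under $\mathbb Q$, a call has probability at most $\delta$. We drop the index $g$ when considering one group.

*Step 1: opening seats.* Let $r_u$ be the likelihood ratio of $\alpha$ against $\alpha'$, computed from the ballots drawn so far from seat $u$. We *open* $u$ as soon as $r_u\notin[1/2,2]$ or $\lceil x^{-2}\rceil$ of its ballots have been drawn. Opening adds the true margin of $u$ to the record of the experiment. The procedure makes no use of it.

One ballot changes $r_u$ by a factor of at most 7. So $r_u\in[1/14,14]$ up to and including the moment of opening. Let $T_u^\circ$ count the ballots drawn from $u$ up to that moment. Then
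$$x^2T_u^\circ\le2\min(1,x^2T_u). \tag{5.8}$$

Condition on the margins. If $u$ has margin $\alpha'$, then $r_u$, stopped at opening, is a martingale started at 1. Each ballot from $u$ adds conditional variance at most $48x^2$. The same holds for $1/r_u$ if the margin is $\alpha$.

On leaving $[1/2,2]$, this martingale is at distance at least $1/2$ from 1. That event therefore has probability at most $192x^2\mathbb ET_u^\circ$. Adding the other reason for opening and using (5.8), we get
$$\mathbb P(u\text{ is opened})\lesssim\mathbb E\min(1,x^2T_u). \tag{5.9}$$

Halt the experiment just before any group would have more than $w_g/4$ open seats. By (5.9) and Markov's inequality, this has $\mathbb P$-probability $\lesssim\sum_gI_g/w_g$. If the first alternative of the lemma fails with a small enough constant, then the procedure calls before halting with $\mathbb P$-probability at least $1/2$. By (5.6), it now suffices to show that the halted records satisfy
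$$\mathrm{KL}(\mathbb P,\mathbb Q)\lesssim\sum_g(a_g/w_g)^2I_g. \tag{5.10}$$

*Step 2: stability of the posterior.* The likelihood factorizes over seats, so the groups are independent given the record. In one group, let $U$ be the set of unopened seats and put $N=|U|$. The set of seats in $U$ with margin $\alpha$ is a subset of a known size $s$. Its posterior probability is proportional to the product of $r_u$ over its members.

The size is some $s_0$ under $\mathbb P$, and $s_0-a$ under $\mathbb Q$. Because at most $w/4$ seats are open, every $s\in[s_0-a,s_0]$ satisfies
$$w/2\le s\le w,\qquad3w/4\le N-s\le2w.$$

Fix $u\in U$, and let $\pi_u(s)$ be its inclusion probability. Let $\sigma_s$ be the $s$th elementary symmetric polynomial in $(r_z)_{z\in U\setminus\{u\}}$. Put $B_s=(s+1)\sigma_{s+1}/\sigma_s$. Then
$$\frac{\pi_u(s)}{1-\pi_u(s)}=r_u\frac{\sigma_{s-1}}{\sigma_s}=\frac{s\,r_u}{B_{s-1}}. \tag{5.11}$$
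Expanding $\sigma_{s+1}$ gives
$$B_s=\sum_{z\in U\setminus\{u\}}r_z\{1-\tilde\pi_z(s)\},$$
where $\tilde\pi_z(s)$ are the inclusion probabilities for the weighted $s$-subset of $U\setminus\{u\}$. They sum to $s$. Hence $B_{s-1}\asymp N-s\asymp w$, and (5.11) shows that $\pi_u(s)$ is bounded away from 0 and 1.

Elementary symmetric polynomials of positive numbers form a log-concave sequence, by Newton's inequalities. The analogue of (5.11) therefore shows that each $\tilde\pi_z(s)$ is nondecreasing in $s$. The increments from one size to the next sum to 1 over $z$. Thus
$$0\le B_{s-2}-B_{s-1}\le14.$$
By (5.11), reducing $s$ by one changes the odds by a factor $1+O(1/w)$. Consequently
$$|\pi_u(s_0)-\pi_u(s_0-a)|\lesssim a/w. \tag{5.12}$$

*Step 3: the chain rule.* A ballot from an unopened seat has conditional mean $\alpha'+(\alpha-\alpha')\pi_u$. By (5.12), it contributes $O(x^2a^2/w^2)$ to the divergence. An opening contributes $O(a^2/w^2)$, because $\pi_u$ is bounded away from 0 and 1. Ballots from open seats and from seats outside the groups contribute nothing. Summing with (5.8) and (5.9) proves (5.10). ∎

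### 5.3 Lower bounds

**Proof of Theorem 1(a).** Note that $T\ge1$, and put $m=\lceil\log_4T\rceil+5$. We modify $\theta^0$ in steps. The quantities $p_j,d_j,C_j,v_{j,J}$ always refer to the original profile. Setting a margin to zero can only increase $C_j$, so Lemmas 2 and 3 remain valid with the original values.

First set to zero all margins of level above $m$. By (5.5) and Pinsker's inequality, the call probability remains at least $0.73$.

Let $\gamma=c/m^2$, with $c$ small. For $j=m,m-1,\dots,0$, set all won seats of level $j$ to zero, as long as $p_j\le\gamma C_j/T$. By Lemma 3, each step lowers the call probability by at most $0.05/(m+1)$.

The process must stop at some level $J$ with $p_J>\gamma C_J/T$. Otherwise the procedure would call with probability at least $0.68$ on a house with no won seat. Let $\vartheta$ be the house at that point. Its won seats are exactly the original won seats of level at most $J$, and $\varphi(\vartheta)\ge0.68$. By safety, $d:=d_J\ge1$.

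If $d\le\gamma C_J/T$, then $d<p_J$. We could then set $d$ won seats of level $J$ to zero. This would destroy the majority while leaving a call probability above $0.6$, which is impossible. Hence
$$C_J/d\lesssim m^2T. \tag{5.13}$$

Now fix $j\le J$, and put $v=v_{j,J}$. In $\vartheta$, the seats of level at least $j$ include at least $v$ won seats and at least $v$ lost seats. On each side their margins take at most $m+2$ values. We can therefore form a group as in Lemma 4, with $x=2^{-j}$ and $w=\lceil v/(m+2)\rceil$.

If $w<4d$, then $v\lesssim md$, and (5.13) gives $C_jv/d^2\lesssim m^3T$.

Otherwise apply Lemma 4 with $a=d$. Lemma 2 gives $I\lesssim wT/C_j$. So either $T\gtrsim C_j$ or $T\gtrsim C_jw/d^2$. In both cases $C_j\min(1,v/d^2)\lesssim mT$.

We conclude that $K\le K_J\lesssim T\log^3(2T)$, which implies the claim. ∎

**Proof of the lower bound in Theorem 2.** Setting to zero all won seats of $\theta^0$ with level at least $J$ destroys the majority. By (5.5) and (5.6), $T\gtrsim L/\varepsilon^2$. This suffices when $\Gamma$ is bounded by a constant depending on $\Lambda$. Assume from now on that $\Gamma$ is larger.

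Put $m=\lfloor\frac12\log_2\Gamma\rfloor$ and $s=\lceil\log_2(8\Lambda^2)\rceil$. Consider the $m$ levels $j=J-s-1,\dots,J-s-m$. Since $\varepsilon\le1/\Gamma$, they satisfy
$$8\Lambda^2\varepsilon\le2^{-j}\le2^s\varepsilon\sqrt\Gamma\le1/\Lambda.$$
By Assumption 1(3), at each such level we can form a group in $\theta^0$ with $x_j=2^{-j}$ and $w_j=\lceil n2^{-j}/\Lambda\rceil$.

In each group change $a=\lceil\Lambda n\varepsilon/m\rceil$ seats. Since $n\varepsilon\ge\Gamma L\ge m$, we have $a\le2\Lambda n\varepsilon/m\le w_j/4$. The number of won seats is at most $k-1+M_J\le k-1+\Lambda n\varepsilon$. These changes therefore destroy the majority.

Let $t_j$ be the expected number of ballots drawn from group $j$. Then $\sum_jt_j\le T$ and $I_j\le4^{-j}t_j$. Hence
$$\sum_j\frac{I_j}{w_j}\lesssim\frac{\varepsilon\sqrt\Gamma}{n}\,T,\qquad\sum_j\frac{a^2}{w_j^2}I_j\lesssim\frac{\varepsilon^2}{m^2}\,T.$$
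By Lemma 4, either $T\gtrsim Lm^2/\varepsilon^2$, or
$$T\gtrsim\frac n{\varepsilon\sqrt\Gamma}\ge\frac{L\sqrt\Gamma}{\varepsilon^2}\gtrsim\frac{Lm^2}{\varepsilon^2}.$$
Since $m\asymp\log(2+\Gamma)$, the proof is complete. ∎

**Proof of Proposition 2.** Stop the procedure after $T$ ballots.

(a) Set to zero the won seats of level at least $J$. There are at most $\Lambda n\varepsilon$ of them, and each receives at most $T/n$ ballots. By (5.5) and (5.6), $3\Lambda\varepsilon^3T\ge L/6$.

(b) Choose $j$ with $\Lambda\varepsilon\le2^{-j}<2\Lambda\varepsilon$. Then $j<J$, $p_j\ge n\varepsilon$ and $M_j\le2\Lambda^2n\varepsilon$. At most $k-1-p_j$ won seats have level below $j$. A correct list must therefore contain at least $n\varepsilon$ won seats of level at least $j$.

A correct list is produced with probability at least $5/8$. It follows that at least $3n\varepsilon/8$ such seats are each named with probability at least $1/(8\Lambda^2)$.

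If the margin of one of these seats is set to zero, it is named with probability at most $\delta$. For $\delta\le\delta_0(\Lambda)$, the divergence between the two houses is thus $\gtrsim L$. By (5.5), that seat has $\mathbb E_\theta T_i\gtrsim L/\varepsilon^2$. Summing over these seats gives $T\gtrsim nL/\varepsilon$. ∎

## References

Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.

De, K., Kar, D. and Sanyal, S. (2026). Query-efficient winner prediction in district-based elections. arXiv:2610.00577.

Deb, S., Roy, R. and Das, S. (2021). Forecasting elections from partial information using a Bayesian model for a multinomial sequence of data. arXiv:2104.02924.

Dey, P., Kar, D. and Sanyal, S. (2022). Sampling-based winner prediction in district-based elections. arXiv:2203.00083.

Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing* 23.

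Freestone, J., Leung, D. and Vukcevic, D. (2026). Risk-limiting audits for parliamentary majorities. arXiv:2607.21082.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Hellerstein, L., Liu, N. and Schewior, K. (2024). Quickly determining who won an election. arXiv:2401.10476.

Jacka, S., Warren, J. and Windridge, P. (2011). Minimizing the time to a decision. *Annals of Applied Probability* 21, 1795–1826.

Juneja, S. and Krishnasamy, S. (2019). Sample complexity of partition identification using multi-armed bandits. *COLT*.

Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

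Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Mohanty, V., Culnane, C., Stark, P. B. and Teague, V. (2019). Auditing Indian elections. *E-Vote-ID*.

Simchowitz, M., Jamieson, K. and Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Wang, Y., Baharav, T., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86.
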